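# Escaping Saddle Points with Successive Convex Approximation: How Regular Must the Surrogate Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Successive convex approximation (SCA) minimizes a non-convex function by solving a sequence of convex surrogate problems. Bedi, Rajawat and Aggarwal asked whether random perturbations let SCA reach an $\epsilon$ second order stationary point in a number of iterations that is almost independent of the dimension $d$. We show that the worst-case answer is governed by the modulus of continuity $\omega$ of the surrogate's Hessian. Throughout, the objective has a Lipschitz gradient and Hessian, and the surrogate's Hessian is bounded above and below.

If the surrogate's Hessian is $\alpha$-Hölder, perturbed SCA needs $\tilde O(\epsilon^{-2}+d^{1/\alpha-1}\epsilon^{-1})$ iterations. For large $d\ge\epsilon^{-3}$, this is optimal up to logarithms among all schemes that alternate isotropic perturbations with SCA steps whose step size is bounded below. Without a quantitative continuity assumption, such schemes can need $e^{\Omega(d)}$ iterations, so the theorem of Bedi et al. is false as stated. Finally, consider all algorithms that see only function values, gradient norms and surrogate minimizers. For these, a worst-case bound polylogarithmic in $d$ is possible if and only if $\omega(t)=O(t\log^k(1/t))$ for some $k$.

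## 1 Introduction

Many problems in learning and signal processing are non-convex, and a descent method applied to them may stall near a saddle point. For gradient descent, occasional isotropic noise removes this difficulty at a cost polylogarithmic in the dimension [7]. Practitioners often prefer SCA, which minimizes at each iteration a convex model adapted to the problem [12]. Its appeal is the freedom to choose the model. The first order theory needs little beyond strong convexity and a correct gradient at the current point.

Bedi, Rajawat and Aggarwal [1] asked whether this freedom extends to second order guarantees. Their Theorem 1 states that it does, with $O(\epsilon^{-2}\log^4(d/\epsilon))$ iterations. The argument treats SCA as gradient descent with a bounded error and compares two nearby trajectories. However, the proof of their Lemma 5 assigns the same error to both trajectories. The error depends on the iterate, and the difference between the two errors can undo the perturbation.

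This paper determines how much regularity is needed. Let $\omega$ be the modulus of continuity of the surrogate's Hessian. We obtain the following worst-case iteration counts for SCA with isotropic perturbations and step sizes bounded below.

| $\omega(t)$ near $0$ | Iterations | Regime |
|---|---|---|
| $t^\alpha$, $0<\alpha\le1$ | $\tilde\Theta(\epsilon^{-2}+d^{1/\alpha-1}\epsilon^{-1})$ | large $d\ge\epsilon^{-3}$ |
| $\log^{-p}(1/t)$ | $\exp(\tilde\Theta(d^{1/(2p+1)}))$ | fixed $\epsilon$ |
| a positive constant | at least $\exp(\Omega(d))$ | fixed $\epsilon$ |

The lower bounds allow perturbation radii and restarts to be chosen with full knowledge of the objective. They hold even for quadratic surrogates that majorize it. We also show that Lipschitz continuity, up to logarithms, is the exact threshold for almost dimension-free escape in a much larger class of algorithms. That class includes momentum and anisotropic noise built on top of SCA steps.

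The mechanism is simple. A perturbation of radius $r$ moves the iterate by about $r/\sqrt d$ along the unstable direction. The iterate then travels a distance of about $r$ while the stable directions relax. Meanwhile the surrogate can steer it sideways by $r\,\omega(r/\sqrt d)$. The perturbation therefore survives only if $\omega(r/\sqrt d)\lesssim1/\sqrt d$. A perturbation this small works only after the gradient has fallen below $r\sqrt\epsilon$, which can take $1/(\epsilon r^2)$ iterations.

## 2 Related Work

Ge et al. [5] gave polynomial escape bounds for noisy gradient descent, and Jin et al. [7] made them almost dimension-free. Our upper bound uses the two-trajectory volume argument of [7] and the "improve or localize" principle, as presented in [9]. The usual form of that principle needs a perturbation whose energy is smaller than the eventual decrease. This is too restrictive for the sharp rate, and Lemma 3 removes the restriction.

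Asymptotic avoidance of strict saddles is known for several smooth or proximal iterations [10, 11]. Quantitative bounds for Riemannian and preconditioned gradient methods [3, 13] assume Lipschitz-type regularity of the geometry. We are not aware of earlier work proving that such regularity is necessary, or determining the cost when it fails.

The closest work on inexact steps is by Davis, Díaz and Drusvyatskiy [4]. They tolerate relative gradient errors that are inverse polynomial in $d$ and $1/\epsilon$. They reach this accuracy with an inner loop of model-based steps on a proximal subproblem. Their method changes the subproblems, whereas we study the SCA step itself. Yin et al. [14] showed how adversarial gradient errors can trap an iterate near a saddle point. Our Theorem 3 hides a random direction, as in the lower bound of [8], and uses the hard functions of Carmon et al. [2].

## 3 Preliminaries

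All norms are Euclidean or operator norms. If the gradient and Hessian of $U$ have Lipschitz constants $L_1$ and $L_2$, replacing $U$ by $(L_2^2/L_1^3)U(L_1x/L_2)$ makes both equal to $1$. We use this normalization throughout, and take $0<\epsilon\le1/4$ and $d\ge2$.

**Definition 1.** A point $x$ is an *$\epsilon$ second order stationary point* ($\epsilon$-SOSP) if $\|\nabla U(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2U(x))\ge-\sqrt\epsilon$.

**Definition 2.** A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$. We allow $\omega(0)>0$. Every modulus satisfies
$$\omega(st)\le s\,\omega(t)\quad(s\ge1),\qquad \omega(t)\ge\omega(t_0)\min\{1,t/t_0\}\quad(t_0>0).\tag{1}$$

The notation $\tilde O$, $\tilde\Theta$ hides polylogarithmic factors in the problem parameters. Hidden constants may depend on the curvature bounds, the step size and the exponent of the modulus.

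## 4 Problem Formulation

We minimize $U:\mathbb R^d\to\mathbb R$, starting at the origin. For each anchor $y$ there is a convex surrogate $\tilde U(\cdot\,;y)$ with minimizer $\hat x(y)$. With step size $\eta\in(0,1]$, the SCA step is
$$x\mapsto x-S(x),\qquad S(x)=\eta\,(x-\hat x(x)).$$
An important special case is the quadratic surrogate
$$\tilde U(x;y)=U(y)+\nabla U(y)^T(x-y)+\tfrac12(x-y)^TQ(y)(x-y),\tag{2}$$
for which $\hat x(y)=y-Q(y)^{-1}\nabla U(y)$. It majorizes $U$ when $Q\succeq I$.

Our algorithm is a variant of the P-SCA algorithm of [1]. It recognizes an escape by the length of the path, so it uses nothing except surrogate minimizers.

**Algorithm 1** (parameters $\eta,R,\beta,\delta$). Let $\Delta$ bound the initial optimality gap. Set $x=0$ and
$$\iota=c_0\log\frac d\epsilon,\quad r=\frac R{\iota^2},\quad T=\Big\lceil\frac\iota{\sqrt\epsilon}\Big\rceil,\quad N_0=\Big\lceil\frac{2\Delta T^2}{r^2}\Big\rceil+1,\quad J=\Big\lceil6e^{d\beta^2/4}\log\frac{N_0}\delta\Big\rceil.$$

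1. While $\|S(x)\|>r/T$, replace $x$ by $x-S(x)$.
2. Run up to $J$ independent *trials*. A trial draws $x_0$ uniformly from the ball of radius $r$ about $x$ and iterates $x_{t+1}=x_t-S(x_t)$. It *succeeds* at the first $n\le T$ with $\sum_{t<n}\|S(x_t)\|>R/2$. It *fails* if there is no such $n$.
3. When a trial succeeds, replace $x$ by $x_n$ and go to step 1. If all $J$ trials fail, return $x$.

The main choice is $\beta=d^{-1/2}$, for which $J$ is logarithmic. The lower bounds concern two classes of algorithms, both of which contain Algorithm 1 and the algorithm of [1].

A **perturb-and-step scheme** produces iterates $x_0=0,x_1,\dots$ and outputs one of them. To produce $x_{t+1}$, it chooses an index $j\le t$ and a radius $r_t\ge0$. These choices may be random and may depend on the history and on all of $U$ and $\tilde U$. It then draws a fresh uniform unit vector $\xi$ and takes one SCA step from $x_j+r_t\xi$, with any step size in $[\eta,1]$.

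A **black-box algorithm** is any randomized algorithm that queries points $x$ and receives $U(x)$, $\|\nabla U(x)\|$ and $\hat x(x)$. Its output counts as a query.

## 5 Convergence analysis

### 5.1 Required assumptions

Derivatives of $\tilde U$ are always taken in its first argument.

**Assumption 1.** The gradient and Hessian of $U$ are $1$-Lipschitz, and $U(0)-\inf U\le\Delta$, where $\Delta\ge4$.

**Assumption 2.** Each $\tilde U(\cdot\,;y)$ is twice continuously differentiable, with $CI\preceq\nabla^2\tilde U(x;y)\preceq MI$ for constants $0<C\le M$. Also $\nabla\tilde U(y;y)=\nabla U(y)$, and $\hat x$ is measurable.

**Assumption 3.** For a modulus $\omega$ and all $x,x',y,y'$,
$$\|\nabla^2\tilde U(x;y)-\nabla^2\tilde U(x';y')\|\le\omega\big(\max\{\|x-x'\|,\|y-y'\|\}\big).$$

With $\omega\equiv M$, Assumption 3 adds nothing to Assumption 2. At the other extreme is the parallel best-response surrogate $\sum_iU(x_i,y_{-i})+\|x-y\|^2$, where $i$ ranges over blocks of coordinates [6]. Its Hessian is block diagonal with blocks $\nabla^2_{ii}U(x_i,y_{-i})+2I$. It therefore has $C=1$, $M=3$ and $\omega(t)=\sqrt2\,t$, for any number of blocks.

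### 5.2 Main results

**Theorem 1 (upper bound).** Let Assumptions 1–3 hold, let $\eta\le\min\{1,C\}$, and let $c_0$ be sufficiently large in terms of $M$ and $\eta$. Suppose that $0<\delta<1$, $d^{-1/2}\le\beta\le1$, and
$$0<R\le\frac{\sqrt\epsilon}{2\iota^3},\qquad\omega(\beta R)\le\frac\beta{\iota^3}.\tag{3}$$
Then Algorithm 1 solves at most
$$O\Big(e^{d\beta^2/4}\,\frac{\Delta\,\iota^6}{\epsilon R^2}\,\log\frac{N_0}\delta\Big)$$
surrogate problems, and returns an $\epsilon$-SOSP with probability at least $1-\delta$.

**Theorem 2 (perturb-and-step schemes).** For each $\eta\in(0,1]$ there is a constant $c_1$ with the following property. Suppose that $d\ge1/\epsilon$, $d^{-1/2}\le\beta\le1/c_1$, $R>0$, and
$$\omega\big(\min\{\epsilon,R/\sqrt d\}\big)\ge c_1\beta.\tag{4}$$
Then there are an objective and a surrogate (2) satisfying Assumptions 1–3 with $C=1$ and $M=48$ for which the following holds. For every perturb-and-step scheme and every
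$$N\le\frac\Delta8\max\Big\{\frac1{4\epsilon^2},\frac1{\epsilon R^2}\Big\},$$
the probability that one of $x_0,\dots,x_N$ is an $\epsilon$-SOSP is at most $6Ne^{-d\beta^2/2}$.

**Theorem 3 (black-box algorithms).** There is an absolute constant $c_2$ with the following property. Suppose that
$$d\ge c_2N^2\log(2N),\qquad\sqrt d\;\omega(1/\sqrt d)\ge c_2N^{2/3}.$$
Then every black-box algorithm with $N$ queries fails to output an $\epsilon$-SOSP, with probability at least $4/5$, on some instance satisfying Assumptions 1–3 with $C=1$ and $M=3$.

Theorems 2 and 3 are proved in Appendices 4 and 5. Theorem 1 rests on four lemmas, all stated under its hypotheses. Put $K=M/\eta\ge1$. The first lemma is the standard descent property.

**Lemma 1.** For all $x$, we have $\|S(x)\|\le\|\nabla U(x)\|\le K\|S(x)\|$ and $U(x-S(x))\le U(x)-\frac12\|S(x)\|^2$.

*Proof.* Let $D=x-\hat x(x)$. Then $\nabla U(x)=\nabla\tilde U(x;x)-\nabla\tilde U(x-D;x)$. Hence $\nabla U(x)^TD\ge C\|D\|^2$ and $\|\nabla U(x)\|\le M\|D\|$. Since $\eta\le C$, this gives $\nabla U(x)^TS(x)\ge\|S(x)\|^2$ and both norm bounds. Smoothness of $U$ gives the decrease. ∎

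For the other lemmas, consider a point at which trials are run, and translate it to the origin. Thus $\|S(0)\|\le r/T$. Define
$$H=\nabla^2U(0),\qquad B=\eta^{-1}\nabla^2\tilde U(0;0),\qquad A=B^{-1}H,\qquad\theta=\frac3{\eta^2\iota^3}.$$

**Lemma 2.** If $\|x\|,\|x'\|\le R$, then $S(x)-S(x')=A(x-x')+e$, where
$$\|e\|\le R\|x-x'\|+\theta\|S(x)-S(x')\|+\eta^{-1}\omega(\|x-x'\|)\,\|S(x')\|.$$

The last term is the one through which the surrogate can steer two trajectories together. The next lemma says that a long path certifies progress. This holds even though the perturbation may raise $U$ by much more than the final gain.

**Lemma 3.** If a trial succeeds at step $n$, then $U(x_n)\le U(0)-F$, where $F=rR/T$.

**Lemma 4.** If $\lambda_{\min}(H)\le-\sqrt\epsilon$, each trial succeeds with probability at least $\frac16e^{-d\beta^2/4}$.

Lemmas 2–4 are proved in Appendices 1–3.

*Proof of Theorem 1.* Each update in step 1 lowers $U$ by at least $r^2/(2T^2)$. Each successful trial lowers it by at least $F\ge r^2/(2T^2)$. The variable $x$ therefore takes at most $N_0$ values, and step 2 is entered at most $\Delta/F+1$ times. The number of surrogate problems is at most
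$$N_0+JT(\Delta/F+1)=O(J\Delta T^2/r^2),$$
which is the stated bound.

The output satisfies $\|\nabla U(x)\|\le Kr/T\le\epsilon$. At a point that violates the Hessian condition, Lemma 4 shows that all $J$ trials fail with conditional probability at most $\delta/N_0$. A union bound finishes the proof. ∎

We now combine the theorems. Fix $C=1$, $M=48$ and $\eta\in(0,1]$. Let $N^*$ be the least number of steps in which some perturb-and-step scheme finds an $\epsilon$-SOSP with probability at least $1/2$ on every instance satisfying Assumptions 1–3.

**Corollary 1.**

(a) Let $\omega(t)=\Lambda t^\alpha$, with $\Lambda\ge1$ and fixed $\alpha\in(0,1]$. For sufficiently large $d\ge\max\{\epsilon^{-3},\Lambda,\Delta\}$,
$$N^*=\tilde\Theta\Big(\frac\Delta{\epsilon^2}+\frac{\Delta\,\Lambda^{2/\alpha}d^{1/\alpha-1}}\epsilon\Big).$$
The upper bound holds for every $d$.

(b) Let $\omega(t)=\log^{-p}(1/t)$ near $0$, with $p>0$. For fixed $\epsilon$ and $\Delta$, $\log N^*=\tilde\Theta(d^{1/(2p+1)})$.

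(c) Let $\omega$ be a fixed positive constant. For fixed $\epsilon$ and $\Delta$, $N^*\ge e^{\Omega(d)}$.

*Proof.* (a) In Theorem 1, take $\beta=d^{-1/2}$ and
$$R=\min\big\{\sqrt\epsilon/(2\iota^3),\ \sqrt d\,(\Lambda\iota^3\sqrt d)^{-1/\alpha}\big\}.$$
In Theorem 2, take $\beta=(\log d)/\sqrt d$ and $R=\sqrt d\,(c_1\beta/\Lambda)^{1/\alpha}$. Condition (4) holds because $\omega(\epsilon)\ge d^{-1/3}\ge c_1\beta$. The largest permitted $N$ is polynomial in $d$, so $6Ne^{-d\beta^2/2}\to0$.

(b) Take $\beta=d^{-p/(2p+1)}$ in both theorems. Use $R=\exp(-(\iota^3/\beta)^{1/p})$ in Theorem 1 and $R=\sqrt d\exp(-(c_1\beta)^{-1/p})$ in Theorem 2.

(c) In Theorem 2, take $\beta=\min\{1,\omega\}/c_1$ and $R=e^{-d}$. ∎

Appendix 6 checks that (c) gives a counterexample to [1, Theorem 1] under all of that paper's assumptions. Part (a) with $\alpha=1$ recovers the rate claimed there, up to logarithms. In particular, that rate holds for the parallel best-response surrogate.

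**Corollary 2.** Fix $\epsilon$, $\Delta$ and a modulus $\omega$, and let $d\to\infty$. The following are equivalent.

1. Some black-box algorithm finds an $\epsilon$-SOSP with probability at least $1/2$ in $\mathrm{polylog}(d)$ queries on every instance.
2. Algorithm 1 does so, with suitable parameters.
3. For some $k\ge0$, $\omega(t)=O(t\log^k(1/t))$ as $t\to0$.

*Proof.* Clearly 2 implies 1. If 1 holds with $N=\mathrm{polylog}(d)$, then Theorem 3 forces $\omega(d^{-1/2})\le c_2N^{2/3}d^{-1/2}$ for all large $d$. Monotonicity of $\omega$ gives 3. If 3 holds, then $\beta=d^{-1/2}$ and $R=\iota^{-k-4}$ satisfy (3) for large $d$, and Theorem 1 gives 2. ∎

**Inexact gradient descent.** The theorems also locate the tolerable relative gradient error. Define the symmetric matrix
$$\Gamma(e,\nu)=e\nu^T+\nu e^T-(e^T\nu)\nu\nu^T.\tag{5}$$
On $\|\nu\|\le1$ it has norm at most $3\|e\|$ and is $5\|e\|$-Lipschitz in $\nu$. If $\|\nu\|=1$, then $\Gamma(e,\nu)\nu=e$.

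Suppose that a measurable estimate $g(x)$ satisfies $\|g-\nabla U\|\le\vartheta\|g\|$, with $\vartheta\le1/6$. In (2), take
$$Q=2I+2\Gamma\big((\nabla U-g)/\|g\|,\ g/\|g\|\big),$$
and $Q=2I$ where $g=0$. Then $\hat x=x-g/2$, and Assumption 3 holds with $\omega\equiv12\vartheta$. So Theorem 1 gives the rate $\tilde O(\Delta/\epsilon^2)$ whenever $\vartheta\le1/(12\iota^3\sqrt d)$.

Conversely, take the instance of Appendix 4 with $\beta=(\log d)/\sqrt d$ and $R=e^{-d}$, for large $d\ge1/\epsilon$. It is gradient descent with relative error $O((\log d)/\sqrt d)$, and every perturb-and-step scheme needs $d^{\Omega(\log d)}$ steps on it. For these schemes, the critical relative error is therefore $d^{-1/2}$, up to logarithms.

## 6 Conclusion and future directions

Strong convexity, bounded curvature and gradient consistency give first order guarantees for SCA, but they do not give efficient escape from saddle points. In the worst case, almost dimension-free escape requires the surrogate's Hessian to be Lipschitz up to logarithms. A Hölder exponent $\alpha$ costs perturbed SCA an additional $d^{1/\alpha-1}/\epsilon$ iterations.

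The lower bounds are worst-case statements over a class of surrogates, so a particular irregular surrogate may behave better. They do not apply to methods that take exact gradient steps near a saddle point [7] or modify the subproblems [4]. For general black-box algorithms we have identified the threshold, but the optimal power of $d$ beyond it remains open. Surrogates that depend on the whole history, as in quasi-Newton methods, are another natural case to study.

# Supplementary Material

In Appendices 1–3, we take $c_0$ large enough that $\iota$ exceeds any required constant depending on $K$ and $\eta$, and that
$$1+\log_2T\le\iota,\qquad2^{\iota/K}>8\iota^2\sqrt d.$$
Condition (3) gives $TR\le\iota^{-2}$. Also $\|\nabla U(0)\|\le Kr/T\le R$, so
$$\|S(x)\|\le\|\nabla U(x)\|\le2R\qquad\text{for }\|x\|\le R.\tag{6}$$

We have $I\preceq B\preceq KI$. The matrix $A$ is self-adjoint for the inner product $x^TBx'$, and its eigenvalues lie in $[-1,1]$. Consequently, for any function $\varphi$,
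$$\|\varphi(A)\|\le\sqrt K\max_{a\in\mathrm{spec}(A)}|\varphi(a)|.\tag{7}$$
We also use $a(1-a)^k\le1/(k+1)$ for $a\in[0,1]$.

## Appendix 1: Proof of Lemma 2

Define
$$\phi_x(w)=\nabla\tilde U(x;x)-\nabla\tilde U(x-w;x)=\int_0^1\nabla^2\tilde U(x-sw;x)\,w\,ds.$$
Let $D=S(x)/\eta$ and $D'=S(x')/\eta$. Since $\phi_x(D)=\nabla U(x)$ and $\phi_{x'}(D')=\nabla U(x')$,
$$\nabla U(x)-\nabla U(x')=[\phi_x(D)-\phi_x(D')]+[\phi_x(D')-\phi_{x'}(D')].$$
By Assumption 3, the second bracket has norm at most $\omega(\|x-x'\|)\|D'\|$.

The first bracket equals $\bar B(D-D')$, where $\bar B$ is the average of $\nabla^2\tilde U(\cdot\,;x)$ on the segment from $x-D$ to $x-D'$. By (6), this segment lies within distance $3R/\eta$ of the origin. By (1) and (3),
$$\|\bar B-\eta B\|\le\omega(3R/\eta)\le\frac3{\eta\beta}\,\omega(\beta R)\le\eta\theta.\tag{8}$$
Thus the first bracket differs from $B(S(x)-S(x'))$ by at most $\theta\|S(x)-S(x')\|$.

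Finally, $\nabla U(x)-\nabla U(x')$ differs from $H(x-x')$ by at most $R\|x-x'\|$. Multiplying by $B^{-1}$, whose norm is at most $1$, proves the lemma. ∎

## Appendix 2: Proof of Lemma 3

Let $\ell=\sum_{t<n}\|S(x_t)\|>R/2$. By the minimality of $n$, the points $x_0,\dots,x_{n-1}$ have norm at most $r+R/2\le R$. By (6), $\ell\le3R$.

Apply Lemma 2 with $x'=0$, and note that $\omega(R)\le\eta\theta$ by (8). For $t<n$ this gives $S(x_t)=Ax_t+e_t$, with
$$\|e_t\|\le R^2+\theta\|S(x_t)\|+(1+2\theta)r/T.$$
Therefore
$$\sum_{t<n}\|e_t\|\le TR^2+3\theta R+2r\le4r.$$

We first show that the energy added by the perturbation decays like $1/t$. Let $\Pi$ be the spectral projector of $A$ onto its nonnegative eigenvalues, and let $p_t=\Pi x_t$. Then
$$p_t=(I-A)^t\Pi x_0-\sum_{j<t}(I-A)^{t-1-j}\Pi e_j.$$
By (7), $\|(I-A)^k\Pi\|\le\sqrt K$ and $\|A(I-A)^k\Pi\|\le\sqrt K/(k+1)$. Hence
$$\|p_t\|\le5\sqrt K\,r,\qquad\sum_{t<n}\|Ap_t\|\le5\sqrt K\,\iota r.$$
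Dropping the negative eigenvalues gives
$$x_j^THx_j\le p_j^TBAp_j\le K\|p_j\|\|Ap_j\|.$$
For $j<n$, Taylor's theorem gives
$$U(x_j)-U(0)\le\tfrac12x_j^THx_j+\frac{KrR}T+\frac{R^3}6\le\tfrac12x_j^THx_j+2KF.$$
The values $U(x_j)$ are nonincreasing. Averaging over $j<t$ therefore yields
$$U(x_{t-1})-U(0)\le\frac{13K^2\iota r^2}t+2KF\qquad(1\le t\le n).\tag{9}$$

Now suppose that $U(x_n)>U(0)-F$. By Lemma 1 and (9),
$$\sum_{j=t-1}^{n-1}\|S(x_j)\|^2\le\frac{26K^2\iota r^2}t+6KF.$$
Split the indices $j<n$ into the blocks $t\le j+1<2t$, where $t=1,2,4,\dots$. By Cauchy–Schwarz, the path length within the block for $t$ is at most
$$\sqrt{26K^2\iota r^2+6KFt}\le6KR\,\iota^{-3/2}+3KR\,\iota^{-1}\sqrt{t/T}.$$
There are at most $\iota$ blocks, and the numbers $\sqrt{t/T}$ sum to at most $4$. Thus
$$\ell\le6KR\,\iota^{-1/2}+12KR\,\iota^{-1}\le R/2,$$
which is a contradiction. ∎

## Appendix 3: Proof of Lemma 4

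Let $-\lambda$ be the least eigenvalue of $A$, and let $v$ be a corresponding unit eigenvector. Since $-\lambda=\min_{x\ne0}x^THx/x^TBx$, we have $\sqrt\epsilon/K\le\lambda\le1$. Put
$$q=1+\lambda,\qquad n=\lceil\iota/(K\lambda)\rceil\le T,\qquad\mu_0=\beta r/2.$$
Note that $n\lambda\le2\iota$.

*Claim.* If two starting points satisfy $x_0-x_0'=\mu v$ with $\mu\ge\mu_0$, then at least one of the two trials succeeds.

Suppose that both fail. Then both paths have length at most $R/2$ and stay in the ball of radius $R$. Write $w_t=x_t-x_t'$ and
$$s_t=S(x_t)-S(x_t')=Aw_t+e_t,$$
with $e_t$ as in Lemma 2. Then
$$w_t=q^t\mu v-\sum_{j<t}(I-A)^{t-1-j}e_j.\tag{10}$$
Let $E=\sum_{t<n}q^{-t}\|e_t\|$ and $W=\mu+\sqrt KE$. By (7),
$$\|(I-A)^k\|\le\sqrt Kq^k,\qquad\|A(I-A)^k\|\le\sqrt Kq^k\Big(\lambda+\frac1{k+1}\Big).$$
Together with (10), these bounds give $\|w_t\|\le q^tW$ for $t\le n$, and
$$\sum_{t<n}q^{-t}\|s_t\|\le n\lambda\mu+3\sqrt K\iota E+E\le4\iota W.$$

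Since $q^tW\ge\mu_0$ and $\mu_0\le\beta R$, conditions (1) and (3) give
$$\omega(\|w_t\|)\le\frac{q^tW}{\mu_0}\,\omega(\mu_0)\le\frac{2q^tW}{\iota R}.$$
Sum the bound of Lemma 2 with weights $q^{-t}$, and use $\sum_t\|S(x_t')\|\le R/2$. The result is
$$E\le W\Big(TR+4\theta\iota+\frac1{\eta\iota}\Big)\le\frac W{3\sqrt K}.$$
Hence $\sqrt KE\le\mu/2$. Since $q\ge2^\lambda$, equation (10) now gives
$$\|w_n\|\ge\frac{q^n\mu}2\ge\frac{2^{\iota/K}R}{4\iota^2\sqrt d}>2R.$$
This contradiction proves the claim.

By the claim, the failing starting points meet each line parallel to $v$ in a set of measure at most $\mu_0$. Such a line cuts a chord of length at least $2\mu_0$ from the ball of radius $r$ if it passes within $r\sqrt{1-\beta^2/4}$ of the origin. Let $V_d$ be the volume of the unit ball, so that $V_{d-1}/V_d\ge\sqrt{d/(2\pi)}$. The success probability is at least
$$\frac\beta2\cdot\frac{V_{d-1}}{V_d}\Big(1-\frac{\beta^2}4\Big)^{(d-1)/2}\ge\frac16e^{-d\beta^2/4}.\qquad∎$$

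## Appendix 4: Proof of Theorem 2

**The objective.** Put
$$G=\min\{\sqrt\epsilon R,\,2\epsilon\},\qquad\gamma=\frac GR\le\frac12,\qquad Z=\frac\Delta{4G},\qquad\kappa=\frac{96\beta}\eta.$$
Take $c_1$ large enough that $\kappa\le1/300$. The restriction on $N$ says that $NG\le Z/2$. Also $Z/2\ge1$.

Write $x=(u,a,z)\in\mathbb R^{d-2}\times\mathbb R\times\mathbb R$, and let
$$U(x)=\tfrac12\|u\|^2+2\gamma\cos a+f(z).$$
Here $f(0)=0$ and
$$f'(z)=\begin{cases}-G,&z\le Z,\\-\frac G2\big(1+\cos(z-Z)\big),&Z\le z\le Z+\pi,\\0,&z\ge Z+\pi.\end{cases}$$
The Hessian is diagonal, bounded by $1$ and $1$-Lipschitz. Moreover, $U(0)-\inf U\le4\gamma+\Delta/4+\pi G/2\le\Delta$. So Assumption 1 holds.

**The surrogate.** Let $\sigma(x)$ be $a/(\|u\|+R)$ clipped to $[-2\kappa,2\kappa]$. Define
$$\rho=\sqrt{\|u\|^2+G^2},\qquad\nu=\frac{(u,0,-G)}\rho,\qquad b=24\,(0,\sigma,\kappa),\qquad P=I+b\nu^T+\nu b^T.$$
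Use (2) with $Q=24P^{-1}$. The term $b\nu^T$ uses the gradient in the other coordinates to pull $a$ toward $0$ and to push $z$ backward. We have $\|b\|\le54\kappa\le1/4$. Thus $\|P-I\|\le1/2$ and $16I\preceq Q\preceq48I$, which gives Assumption 2.

Let $t=\|x-x'\|$ and $t_0=\min\{\epsilon,R/\sqrt d\}$. The hypotheses give $t_0\le\min\{\kappa R,G\}$. The function $\sigma$ is $(2/R)$-Lipschitz and $\nu$ is $(2/G)$-Lipschitz. Hence
$$|\sigma(x)-\sigma(x')|\le4\kappa\min\{1,t/t_0\},\qquad\|\nu(x)-\nu(x')\|\le2\min\{1,t/t_0\}.$$
It follows that
$$\|Q(x)-Q(x')\|\le96\|P(x)-P(x')\|\le96\cdot408\,\kappa\min\{1,t/t_0\}.$$
For large $c_1$, this is at most $\omega(t)$ by (1) and (4). So Assumption 3 holds.

An SCA step now has the form $x\mapsto x-\tau P\nabla U$, with $\eta/24\le\tau\le1/24$. In particular, $4\beta\le\tau\kappa$.

**The good event.** Suppose that the scheme perturbs $(u,a,z)$. Let $\hat u=u/\|u\|$, or any unit vector if $u=0$. Call $\xi$ *good* if its components along $\hat u$, the $a$-axis and the $z$-axis are all at most $\beta$ in absolute value. By the standard spherical cap bound, each component exceeds $\beta$ in absolute value with probability at most $2e^{-d\beta^2/2}$. So the first $N$ directions are all good except with probability $6Ne^{-d\beta^2/2}$.

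On this event, we prove by induction that each $x_t=(u,a,z)$ with $t\le N$ satisfies
$$|a|\le\kappa(\|u\|+R),\qquad z\le tG+\kappa\|u\|.\tag{11}$$
This holds at $t=0$. For the induction step, the chosen base point $x_j=(u,a,z)$ satisfies (11) with index $t$, because $j\le t$.

**The perturbation.** Let $x'=(u',a',z')=x_j+r_t\xi$, and put
$$m=\|u'\|,\qquad g=m+G,\qquad h=m+R.$$
Then $\gamma h\le g\le h$. Projecting $u'$ orthogonally to $\hat u$ gives $m\ge r_t\sqrt{1-3\beta^2}\ge r_t/2$. Projecting it onto $\hat u$ gives $\|u\|\le m+\beta r_t\le m+2\beta m$. The coordinates $a$ and $z$ each move by at most $2\beta m$. Since $4\beta m\le\tau\kappa g$, we obtain
$$|a'|\le\kappa(h+\tau g)\le2\kappa h,\qquad z'\le tG+\kappa(m+\tau g).\tag{12}$$

**The SCA step.** All quantities in this paragraph are evaluated at $x'$. By (12), $\sigma=a'/h$ is not clipped. Also
$$|\partial_aU|\le2\gamma|a'|\le4\kappa g,\qquad\|\nabla U\|\le\tfrac43g.$$
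Let $p=\nu^T\nabla U=(m^2-Gf'(z'))/\rho$, so that $p\le\rho\le g$. If $m\ge G$, then $p\ge\rho/2$. If $m<G$, then $z'\le Z$ by (12), and so $p=\rho$. In both cases $p\ge g/3$. We have
$$P\nabla U=\nabla U+p\,b+(b^T\nabla U)\,\nu,\qquad|b^T\nabla U|\le g/3\le\rho.$$

Write $x_{t+1}=(u^+,a^+,z^+)$. Since $\|P\nabla U\|\le2g$,
$$\|u^+\|\ge m-2\tau g.$$
The $a$-coordinate is $a^+=a'(1-24\tau p/h)-\tau\,\partial_aU$, and $0\le24\tau p/h\le1$. Therefore
$$|a^+|\le\kappa(h+\tau g-8\tau g+4\tau g)\le\kappa(\|u^+\|+R).$$
The $z$-coordinate of $P\nabla U$ is at least $8\kappa g-2G$. Therefore
$$z^+\le tG+2\tau G+\kappa(m-7\tau g)\le(t+1)G+\kappa\|u^+\|.$$
This proves (11).

**No iterate is an $\epsilon$-SOSP.** Suppose that an iterate satisfying (11) has $\|\nabla U\|\le\epsilon$. Then $\|u\|\le1$, so $z\le Z$ and $f'(z)=-G$. Hence $G\le\epsilon$. This forces $G=\sqrt\epsilon R$, so $\gamma=\sqrt\epsilon$ and $R\le1$. Now $|a|\le2\kappa$, and the Hessian has the eigenvalue $-2\sqrt\epsilon\cos a<-\sqrt\epsilon$. ∎

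## Appendix 5: Proof of Theorem 3

We use the following result of Carmon et al. [2, Section 5].

> There are absolute constants $c$ and $\ell\ge12$ with the following property. For every $N$ and every $d'\ge cN^2\log(2N)$, there is a random smooth function $\hat f$ on $\mathbb R^{d'}$ with $\ell$-Lipschitz gradient and Hessian and $\hat f(0)-\inf\hat f\le12N$. For any randomized algorithm that sees values and gradients of $\hat f$, with probability at least $0.9$ each of its first $N$ queries has $\|\nabla\hat f\|>1/2$.

Take $d'=\lfloor d/2\rfloor$ and $f(z)=\hat f(N^{1/3}z)/(\ell N)$. This function has $1$-Lipschitz gradient and Hessian, and initial gap at most $1$. Its gradient threshold is $R=N^{-2/3}/(2\ell)$.

**The instance.** Write $x=(w,z)\in\mathbb R^{d-d'}\times\mathbb R^{d'}$. Let $v$ be a uniform unit vector in $\mathbb R^{d-d'}$, independent of $f$. Put $a=v^Tw$ and $\bar v=(v,0)$. The objective
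$$U(x)=\tfrac12(\|w\|^2-a^2)+2\sqrt\epsilon\cos a+f(z)$$
satisfies Assumption 1. Its gradient is $\nabla U=g-\psi(a)\bar v$, where
$$g=(w,\nabla f(z)),\qquad\psi(a)=a+2\sqrt\epsilon\sin a.$$
The map $g$ is $1$-Lipschitz, and $\psi$ is $2$-Lipschitz with $\psi(0)=0$.

Let $\beta=\sqrt{20N/d}$, which is at most $1/12$ for large $c_2$. Put $\rho=\max\{\|g\|,R\}$ and $\nu=g/\rho$. Let $\sigma$ be $\psi(a)/\rho$ clipped to $[-2\beta,2\beta]$. With $\Gamma$ from (5), use the surrogate (2) with
$$Q=2I-2\sigma\,\Gamma(\bar v,\nu).$$
Then $I\preceq Q\preceq3I$. The map $\nu$ is $(1/R)$-Lipschitz and $\sigma$ is $(3/R)$-Lipschitz. Hence, for $t=\|x-x'\|$,
$$\|Q(x)-Q(x')\|\le24\min\{\beta,t/R\}.$$
By (1) and the hypothesis, $\omega(t)\ge c_2N^{2/3}\min\{d^{-1/2},t\}$. So Assumption 3 holds for large $c_2$.

**Uninformative points.** Call $x$ *uninformative* if $\|\nabla f(z)\|\ge R$ and $|a|\le\beta\|w\|$. At such a point, $\nu$ is a unit vector and $\sigma$ is not clipped. Thus $Qg=2\nabla U$ and $\hat x(x)=x-g/2$, which does not depend on $v$.

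An uninformative point is not an $\epsilon$-SOSP. Indeed, if $\|\nabla U\|\le\epsilon$ there, then $|a|\le\|g\|\le2\epsilon\le1/2$. The Hessian then has the eigenvalue $-2\sqrt\epsilon\cos a<-\sqrt\epsilon$.

**All queries are likely to be uninformative.** Run the algorithm with a modified oracle that returns the true $U(x)$ and $\|\nabla U(x)\|$, but always returns $x-g/2$ in place of $\hat x(x)$. Its answers are functions of $x$, $f(z)$, $\nabla f(z)$ and $v^Tw$.

Conditionally on $v$, this is a randomized first order algorithm for $f$. So all $N$ queries have $\|\nabla f(z)\|\ge R$ with probability at least $0.9$.

Conditionally on $f$ and the algorithm's random seed, the algorithm makes adaptive linear measurements of $v$. Gram–Schmidt gives orthonormal vectors $b_1,\dots,b_N$ with two properties. The $w$-part of the $t$-th query lies in the span of $b_1,\dots,b_t$, and $b_t$ is determined by $v^Tb_1,\dots,v^Tb_{t-1}$. By rotational invariance, $(v^Tb_t)_{t\le N}$ has the law of the first $N$ coordinates of $v$. Therefore
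$$\mathbb E\sum_{t\le N}(v^Tb_t)^2=\frac N{d-d'}\le\frac{\beta^2}{10}.$$
By Markov's inequality, all queries satisfy $|a|\le\beta\|w\|$ with probability at least $0.9$.

Thus all $N$ queries are uninformative with probability at least $4/5$. On that event, the true and modified oracles produce the same run, and the output is not an $\epsilon$-SOSP. Averaging over $(f,v)$ gives a fixed instance on which the algorithm fails with probability at least $4/5$. ∎

## Appendix 6: A counterexample to Theorem 1 of [1]

Fix $\epsilon=1/4$, $\Delta=4$ and any constant step size $\eta\in(0,1]$. Take the instance of Appendix 4 with $\beta=1/c_1$ and $R=e^{-d}$. The algorithm of [1] is a perturb-and-step scheme. So, with probability $1-e^{-\Omega(d)}$, none of its first $e^{\Omega(d)}$ iterates is an $\epsilon$-SOSP.

The only assumption of [1] that remains to be arranged is that $U$ itself be Lipschitz. The perturbation radius in [1] tends to $0$ as $d\to\infty$, so it is eventually at most $\tau=\eta/24$. Since $\|P-I\|\le1/2$ and $\|\nabla U\|\le\|u\|+2$, every SCA step satisfies
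$$\|u^+\|\le(1-\tau/2)\|u'\|+\tau.$$
By induction, every point visited has $\|u\|\le4$.

Replace $\frac12\|u\|^2$ by $\chi(\|u\|)$, where $\chi(0)=\chi'(0)=0$. Let $\chi''$ equal $1$ on $[0,10]$, decrease linearly to $0$ on $[10,20]$, and vanish afterward. With $s=\|u\|$ and $\hat u=u/s$, the Hessian of this term is
$$\frac{\chi'(s)}sI+\Big(\chi''(s)-\frac{\chi'(s)}s\Big)\hat u\hat u^T.$$
It is bounded by $1$ and is $\frac12$-Lipschitz. Keep the same matrix field $Q$ in (2). The run is unchanged, and $U$ is now $17$-Lipschitz. All the assumptions of [1] hold with absolute constants, and the conclusion of its Theorem 1 fails for large $d$. ∎
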